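\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{A margin-free and dimension-free mistake bound for Gibbs learning
of perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the number of mistakes needed to draw a perceptron uniformly from
its version space. In each trial the student submits a coupling vector and is
shown one misclassified example, chosen uniformly at random, if there is one.
Computation between trials is not counted. If $p$ examples leave a fraction
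$e^{-k}>0$ of the coupling space, then $k^{7/4}$ trials suffice to come within
total variation $\epsilon$ of the Gibbs distribution, up to a factor
polylogarithmic in $p$, $k$ and $1/\epsilon$. The bound holds for every such
training set and involves neither the dimension nor the margin. Further
samples cost $k^{3/2}$ trials each, up to similar factors, and order $k$
trials are necessary in the worst case. The core of the method is a perceptron
algorithm with random initial couplings and random step sizes.
\end{abstract}

\maketitle

\section{Introduction}

A training set selects one cell in the coupling space of a perceptron. The
statistical mechanics of learning describes this cell by its relative volume
$P$ and by the behaviour of a student drawn uniformly from it, the Gibbs
student \cite{cover,gardner}. Berg and Engel \cite{BE} calculated the spectrum
of the crowding index $\alpha=N^{-1}\log_2(1/P)$ for biased patterns. To
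simulate Gibbs learning they added noise to the updates of the perceptron
algorithm, and they supported this rule by numerical evidence. Taken together,
the two parts of their paper raise a question: can a student who learns from
mistakes reach the Gibbs distribution at a cost governed by $k=\ln(1/P)$?

For the task of finding \emph{some} vector in the cell the answer is
classical. Cuts through the centre of gravity need $O(k)$ mistakes
\cite{grunbaum,MT,BV}, whereas Novikoff's bound \cite{novikoff} depends on the
margin, which can be as small as $e^{-k}$. Sampling is a harder task.
Billiards in version space \cite{rujan,PP} work well in practice. The general
guarantees for convex bodies and truncated Gaussians are polynomial in the
dimension, whether the body is given by a membership oracle
\cite{CV,KV,LPST}, by a separation oracle \cite{DL}, or explicitly
\cite{GSTY}. The closest dimension-free result known to us is that of Gopi,
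Lee and Liu \cite{GLL} for Gaussians perturbed by a convex Lipschitz function.
It is polynomial in the Lipschitz constant, so that enforcing the constraints
by a penalty brings back a power of the inverse margin.

Here we show that $k^{7/4}$ trials suffice, up to logarithmic factors, if each
unsuccessful trial reveals a uniformly random misclassified example. No
assumption is made about the statistics of the patterns. The dimension and the
margin do not enter, and the number of examples enters through its logarithm
only. We count trials and not arithmetic operations. Our update rule differs
from that of \cite{BE}, about which we make no claim.

The proof changes the metric of the coupling space along $O(k)$ directions
only, using misclassified patterns. It never estimates the covariance of the
cell. It is enough to know the mean stability of each pattern, and
logarithmically many samples give all these means at once. Section II carries
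out this reduction and Section III draws some consequences. Section IV
supplies the sampler on which the reduction rests. Its analysis adapts to hard
walls an entropy argument developed for smooth potentials by Lu \cite{Lu},
Monmarch\'e and Wang \cite{MW}, and Mitra, Srinivasan, Wang and Wibisono
\cite{MSWW}.

\section{Calculation of the mistake bound}

Let $\xi^1,\dots,\xi^p\in\R^N$ be non-zero inputs with outputs
$\sigma^\mu=\pm1$. We call the vectors $a_\mu=\sigma^\mu\xi^\mu$ patterns. The
cell is the cone
\[
K=\{x\in\R^N:\ a_\mu\cdot x\ge0\ \text{for all }\mu\}.
\]
With $\Gamma=\cN(0,I)$ the standard Gaussian measure, put
\[
P=\Gamma(K),\qquad k=\ln(1/P)=N\alpha\ln2,\qquad \nu=\Gamma(\,\cdot\,|K).
\]
We always assume $P>0$. If $x$ has law $\nu$, then $\sqrt N x/|x|$ is a Gibbs
student of the spherical perceptron.

In a \emph{trial} the student submits a vector $x$. If $x\in K$ the student is
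told so. Otherwise a pattern $a_\mu$ is returned, with $\mu$ uniform among the
indices for which $a_\mu\cdot x<0$. This amounts to presenting the examples in
a fresh random order until the first mistake, and it is the model of random
counterexamples \cite{AD}. The student has no other access to the training
set.

\begin{theorem}\label{main}
There are a universal constant $C$ and a randomized algorithm, which is given
only $N$, $p$, an integer $s\ge1$ and $\epsilon\in(0,1/2)$, such that the
following holds for every training set with $P>0$. The algorithm outputs $s$
vectors whose joint law is within total variation $\epsilon$ of
$\nu^{\otimes s}$, and with probability at least $1-\epsilon$ it uses at most
\[
C\,\bigl(k^{7/4}+s\,k^{3/2}\bigr)\,\ln^C\!\frac{ps(2+k)}{\epsilon}
\]
trials.
\end{theorem}

Below, $C$ denotes universal constants which may change from line to line. The
symbol $\tO$ hides a fixed power of the logarithms of $p$, of the displayed
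parameters and of the inverse error probability. It never hides a dependence
on $N$. ``Within $\delta$'' refers to total variation, and
$0<\delta<1/2$. We write $\|a\|_M^2=a^TMa$, and $D(\cdot\|\cdot)$ for relative
entropy.

For a known positive definite matrix $A$, the substitution
$x\to A^{1/2}x$, $a_\mu\to A^{-1/2}a_\mu$ does not change which patterns are
misclassified. Every statement about $\nu$ therefore applies to
$\cN(0,A^{-1})$ conditioned on $K$. We call this substitution
\emph{whitening}.

Three standard facts about log-concave laws will be used.
\begin{itemize}
\item[(F1)] If $x$ is log-concave and $F$ is a seminorm, then
$\Pr\bigl(F(x)>t(\E F^2)^{1/2}\bigr)\le2e^{-t/C}$ \cite{borell}.
\item[(F2)] A real log-concave variable with standard deviation $\varsigma$
lies below its mean with probability at least $1/e$, and its density is at
most $1/\varsigma$ \cite{grunbaum,LV}. If it is non-negative, then $\varsigma$
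is at most its mean \cite{BP}.
\item[(F3)] Under $\cN(0,A^{-1})$ conditioned on a convex set,
$\Var F\le\E\,\nabla F^TA^{-1}\nabla F$ for smooth $F$ \cite{BL}.
\end{itemize}
We also use the following result, which is proved in Section IV. The margin of
$K$ is $\max_{|u|=1}\min_\mu a_\mu\cdot u/|a_\mu|$.

\begin{proposition}\label{engine}
Suppose that $K$ has margin at least $\rho$, and that we are given a random
point of $K$ whose law is at most $e^H\Gamma$, where $H\ge1$. Then a sample
within $\delta$ of $\nu$ can be produced with $\tO(\sqrt H/\rho)$ trials.
\end{proposition}

Both the margin and the starting point will come from a Gaussian that lies
mostly inside the cell. A pair $(b,B)$, with $b\in\R^N$ and $B$ positive
semidefinite, is a \emph{guide of weight} $\kappa\ge1$ if the measure
$g=\cN(b,(I+B)^{-1})$ satisfies
\begin{equation}\label{guide}
g(K)\ge\tfrac34,\qquad b^T(I+B)b+\ln\det(I+B)\le\kappa .
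\end{equation}
The guide has \emph{spread} $R\ge1$ if $\E_\nu\,x^TBx\le R$. For
$0\le\beta\le1$ put
\[
A_\beta=I+\beta B,\qquad \Gamma_\beta=\cN(0,A_\beta^{-1}),\qquad
\nu_\beta=\Gamma_\beta(\,\cdot\,|K)\ \propto\ e^{-\beta x^TBx/2}\,\nu .
\]

\begin{lemma}\label{use}
Given a guide of weight $\kappa$, the following hold.
\begin{itemize}
\item[(a)] $\Gamma_\beta(K)\ge e^{-2\kappa}$ for $0\le\beta\le1$.
\item[(b)] For $0<\beta\le1$, a sample within $\delta$ of $\nu_\beta$ costs
$\tO(\kappa/\sqrt\beta)$ trials.
\item[(c)] If the guide has spread $R$, a sample within $\delta$ of $\nu$
costs $\tO(\kappa\sqrt R)$ trials.
\end{itemize}
\end{lemma}

\begin{proof}
Since $I\preceq A_\beta\preceq A_1$,
\[
\ln\frac{dg}{d\Gamma_\beta}(x)
=\frac12\ln\frac{\det A_1}{\det A_\beta}-\frac12\|x-b\|_{A_1}^2
+\frac12\|x\|_{A_\beta}^2
\le\frac\kappa2+b^TA_\beta(x-b).
\]
The set $K\cap\{b^TA_\beta(x-b)\le0\}$ has $g$-measure at least $1/4$.
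Conditioning $g$ on it gives a probability measure on $K$ which is at most
$4e^{\kappa/2}\Gamma_\beta\le e^{2\kappa}\Gamma_\beta$. This proves (a).
Rejection yields a point with this law in $O(\ln(1/\delta))$ trials, except
with probability $\delta$.

Each half-space $\{a_\mu\cdot x\ge0\}$ has $g$-measure at least $3/4$.
Together with $A_1\preceq A_\beta/\beta$ this gives
\begin{equation}\label{margin}
a_\mu\cdot b\ \ge\ \tfrac23\|a_\mu\|_{A_1^{-1}}
\ \ge\ \tfrac23\sqrt\beta\,\|a_\mu\|_{A_\beta^{-1}} .
\end{equation}
As $\|b\|_{A_\beta}^2\le\kappa$, the margin after whitening by $A_\beta$ is at
least $\frac23\sqrt{\beta/\kappa}$. Proposition \ref{engine} with $H=2\kappa$
gives (b).

For (c) take $\beta=1/(CR\ln^2(2/\delta))$ and $q(x)=\beta x^TBx$. By (F1),
$\nu(q>1)\le\delta$. Draw from $\nu_\beta$ and accept with probability
$e^{(\min(q,1)-1)/2}\ge e^{-1/2}$. The accepted point has a law proportional
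to $e^{-(q-1)_+/2}\nu$, which is within $\delta$ of $\nu$. Except with
probability $\delta$, it appears within $O(\ln(1/\delta))$ draws. We make
these draws by (b) and rescale $\delta$.
\end{proof}

Guides are found by testing noisy copies of a candidate vector. To
\emph{probe} a pair $(c,M)$ at level $\delta$, set
\[
t=\lceil4\ln(1/\delta)\rceil,\qquad L=10\sqrt{2\ln(pt/\delta)},
\]
and submit $t$ independent vectors $Lc+M^{1/2}z$ with $z\sim\Gamma$, stopping
at the first mistake. Except with probability $2\delta$ the probe is
\emph{correct}, which means that
\begin{equation}\label{probe}
\begin{aligned}
&\text{either a pattern $a$ is returned and } a\cdot c\le\|a\|_M/10,\\
&\text{or none is returned and } \cN(Lc,M)(K)\ge3/4 .
\end{aligned}
\end{equation}
Indeed, by a union bound all $pt$ inequalities
$-a_\mu\cdot M^{1/2}z\le L\|a_\mu\|_M/10$ hold except with probability
$\delta$, and $(3/4)^t\le\delta$.

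The first guide comes from the centre of gravity method with shallow cuts
\cite{BV}.

\begin{lemma}\label{first}
With probability at least $1-\epsilon/2$, and without knowledge of $k$, one
finds in $\tO(k)$ trials a guide of known weight $\kappa=\tO(k)$ and spread
$C\kappa^2$.
\end{lemma}

\begin{proof}
Let $K'\supset K$ be the cone defined by the patterns returned so far. Let $c$
and $M$ be the mean and covariance of $\nu'=\Gamma(\,\cdot\,|K')$. In round
$j$ we probe $(c,M)$ at level $\epsilon/(8j^2)$, and we stop when no pattern
is returned. All probes are correct with probability at least $1-\epsilon/2$,
and we work on this event.

By (F2) and (\ref{probe}), a returned pattern satisfies
$\nu'(a\cdot x<0)\ge1/e-1/10>1/4$. It thus multiplies $\Gamma(K')$ by at most
$3/4$. The procedure stops with $n\le4k'$ patterns, where
$k'=\ln(1/\Gamma(K'))\le k$. Put $b=Lc$ and $B=M^{-1}-I$. Then $B\succeq0$ by
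(F3), and $g(K)\ge3/4$ by (\ref{probe}).

Let $E$ be the span of the $n$ patterns, $d\le n$ its dimension, and $x_E$ the
projection of $x$ on $E$. The measure $\nu'$ is the product of a measure on
$E$ and the standard Gaussian on $E^\perp$. Hence $c\in E$, and $M$ is the
identity on $E^\perp$. A Gaussian maximizes the entropy at given mean and
covariance, so $D(\cN(c,M)\|\Gamma)\le D(\nu'\|\Gamma)=k'$. This gives
\[
\ln\det M^{-1}\le2k'+d .
\]
Since $K'$ is a cone, $r=|x_E|$ has the $\chi_d$ distribution under $\nu'$ and
is independent of $x_E/r$. From $\E r^3=(d+1)\E r$ we obtain
$\Cov(e\cdot x,r^2)=e\cdot c$ for $e\in E$. As $\Var r^2=2d$, the
Cauchy--Schwarz inequality with $e=M^{-1}c$ gives $c^TM^{-1}c\le2d$. The
guide therefore has weight
\[
\kappa=1+2k'+(2L^2+1)n=\tO(k),
\]
which the student can compute. By Lemma \ref{use}(a), $k\le2\kappa$.

Under $\nu'$ the vector $z=M^{-1/2}(x_E-c)$ is isotropic and log-concave in
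$E$. Apply (F1) to each point of a $1/2$-net of the unit sphere of $E$ of size
at most $5^d$, and use $\nu\le e^k\nu'$. This gives
\[
\nu(|z|>2t)\le 2\,e^k\,5^d\,e^{-t/C},
\]
so that $\E_\nu|z|^2\le C(1+k+d)^2\le C\kappa^2$. Finally,
$x^TBx\le|M^{-1/2}x_E|^2\le2|z|^2+4d$.
\end{proof}

Lemmas \ref{use} and \ref{first} already give a bound $\tO(k^2)$. The spread
can be made linear in $k$ if the mean stabilities of the patterns are roughly
known. The construction is a least-squares rule, analysed by a determinant
potential as for the second-order perceptron \cite{CCG}.

\begin{lemma}\label{second}
Let $x_*=\E_\nu x$. Suppose that we know a number $H\ge\max(1,k)$ and a vector
$\bar x$ with
\begin{equation}\label{slack}
0.9\,a_\mu\cdot\bar x\ \le\ a_\mu\cdot x_*\ \le\ 1.1\,a_\mu\cdot\bar x
\qquad\text{for all }\mu .
\end{equation}
Then, except with probability $\delta$, one finds in $\tO(H)$ trials a guide
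of weight $\tO(H)$ and spread $O(H)$.
\end{lemma}

Nothing is assumed about $|\bar x|$. This matters because $\bar x$ will be an
average of a few samples, and its length grows with $N$.

\begin{proof}
Normalize each returned pattern as $u=a/(a\cdot\bar x)$. After $n$ patterns
$u_1,\dots,u_n$, put
\[
B=\frac1{25}\sum_{i\le n}u_iu_i^T,\qquad A=I+B,\qquad
F(x)=|x|^2+\frac1{25}\sum_{i\le n}(u_i\cdot x-1)^2 .
\]
Let $c$ minimize $F$. We probe $(c,A^{-1})$ at level $\delta/(2000H)$ and stop
when no pattern is returned. Assume that the probes are correct.

By (F2) and (\ref{slack}), $\E_\nu(u_i\cdot x)^2\le2(1.1)^2$, and hence
$\E_\nu x^TBx\le n/10$. Jensen's inequality gives
$(\det A)^{-1/2}=\E_\Gamma e^{-x^TBx/2}\ge e^{-H-n/20}$. It also gives
$e^{|x_*|^2}\le\E_\nu e^{x_*\cdot x}\le e^{H+|x_*|^2/2}$, that is,
$|x_*|^2\le2H$. Therefore
\begin{equation}\label{pot}
\ln\det A\le2H+\frac n{10},\qquad
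\min F\le F(x_*)\le2H+\frac n{2500}.
\end{equation}
Both quantities start at zero. A new pattern $u$ with $w=\|u\|_{A^{-1}}$
increases them by
\[
\ln\Bigl(1+\frac{w^2}{25}\Bigr)\qquad\text{and}\qquad
\frac{(1-u\cdot c)^2}{25+w^2},
\]
respectively. If $w\ge5$, the first increment is at least $\ln2$. If $w<5$,
then $u\cdot c<1/2$ by (\ref{probe}), and the second is at least $1/200$. By
(\ref{pot}) the two cases occur at most $3H+0.15n$ and $400H+0.08n$ times.
Hence $n<600H$ throughout, and the procedure stops. The probability that one
of these probes is incorrect is at most $\delta$.

Put $b=Lc$. The identity $\min F=n/25-c^TAc$ shows that $c^TAc\le n/25$. The
weight of $(b,B)$ is thus at most $L^2n/25+2H+n/10$, and its spread is at most
$60H$.
\end{proof}

To obtain $\bar x$ we need samples, and to obtain samples cheaply we need
$\bar x$. We break this circle by lowering $\beta$ gradually, in the spirit of
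Gaussian cooling \cite{CV}.

\begin{proof}[Proof of Theorem \ref{main}]
Take the guide $(b,B)$ of Lemma \ref{first}, with weight $\kappa$ and spread
$R=C\kappa^2$, and let $\nu_\beta$ refer to it. Write $Q=x^TBx$ and
$r_\mu(\beta)=\E_{\nu_\beta}\,a_\mu\cdot x$. The mean of $Q$ is non-increasing
in $\beta$, so (F3) gives
\[
\Var_{\nu_\beta}Q\le4\,\E_{\nu_\beta}\,x^TB(I+\beta B)^{-1}Bx
\le\frac4\beta\,\E_{\nu_\beta}Q\le\frac{4R}\beta .
\]
By (F2) the standard deviation of $a_\mu\cdot x$ is at most $r_\mu$. Since
$r_\mu'=-\frac12\Cov(a_\mu\cdot x,Q)$, we find
$|r_\mu'|\le r_\mu\sqrt{R/\beta}$. For every pattern this yields
\begin{equation}\label{slow}
|\ln r_\mu(\beta)-\ln r_\mu(\beta')|
\le2\sqrt R\,\bigl|\sqrt\beta-\sqrt{\beta'}\bigr| .
\end{equation}
Choose $\kappa^{-3/2}=\beta_0>\beta_1>\dots>\beta_l=0$ so that consecutive
square roots differ by at most $1/(40\sqrt R)$. This is possible with
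$l=O(\kappa^{1/4})$.

Suppose that we can sample $\nu_{\beta_j}$, and let $\bar x$ be the average of
$C\ln(2p/\delta)$ independent samples. By (F1) and (F2), the variables
$a_\mu\cdot x/r_\mu(\beta_j)$ have mean one and uniformly exponential tails.
Bernstein's inequality and a union bound show that, except with probability
$\delta$, all $p$ ratios $a_\mu\cdot\bar x/r_\mu(\beta_j)$ lie in
$[0.98,1.02]$. By (\ref{slow}), $r_\mu(\beta_{j+1})/r_\mu(\beta_j)$ lies in
$[e^{-0.05},e^{0.05}]$. Thus $\bar x$ satisfies (\ref{slack}) for the mean of
$\nu_{\beta_{j+1}}$.

Now whiten by $A_{\beta_{j+1}}$, which leaves (\ref{slack}) unchanged. By
Lemma \ref{use}(a) we may apply Lemma \ref{second} with $H=2\kappa$. It
provides a guide for $\nu_{\beta_{j+1}}$ of weight $\tO(\kappa)$ and spread
$O(\kappa)$. By Lemma \ref{use}(c), each sample of $\nu_{\beta_{j+1}}$ then
costs $\tO(\kappa^{3/2})$ trials.

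The induction starts at $\beta_0$, where Lemma \ref{use}(b) gives samples at a
cost of $\tO(\kappa^{7/4})$. The $l$ stages together also cost
$\tO(\kappa^{7/4})$. The last one leaves a guide for $\nu$, from which we draw
the $s$ outputs at a cost of $\tO(\kappa^{3/2})$ each.

After Lemma \ref{first}, every subroutine is run with
$\delta=(\epsilon/ps\kappa)^C$ and is aborted if it exceeds its stated number
of trials. Given the past, each approximate sample can be coupled to a fresh
exact one except with probability $\delta$. There are
$O(l\ln(2p/\delta)+s)$ such events and other failures, and for large $C$ their
total probability is at most $\epsilon/2$. Since $\kappa=\tO(k)$, the theorem
follows.
\end{proof}

\section{Discussion}

In the generalization problem the outputs come from a teacher drawn uniformly
from the sphere. The cell is then selected with probability $P$, and the mean
of $k$ is the entropy of the output sequence. Bias or correlations of the
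inputs affect our bound only through $k$. In the worst case one has the
following.

\begin{corollary}
Fix any $p\ge N$ non-zero inputs and label them by a uniformly random teacher.
With probability at least $1-2\epsilon$ the algorithm of Theorem \ref{main},
with $s=1$, uses at most $CN^{7/4}\ln^C(2p/\epsilon)$ trials.
\end{corollary}

\begin{proof}
There are at most $(ep/N)^N$ cells \cite{cover}. Those with
$k>N\ln(ep/N)+\ln(1/\epsilon)$ therefore have total measure at most
$\epsilon$.
\end{proof}

It is essential that the student sees the misclassified pattern. A randomly
rotated cell contains a given non-zero vector with probability $P$, so with
answers ``yes'' and ``no'' alone it takes order $e^k$ trials to enter the
cell. Even when the patterns are shown, the cost cannot be sublinear in $k$.

\begin{proposition}\label{lower}
Let $N=p$ and $a_\mu=\sigma^\mu e_\mu$, with $e_\mu$ the coordinate vectors,
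so that $k=N\ln2$. Suppose that for all signs an algorithm outputs a vector
within $1/10$ of $\nu$, and uses at most $q$ trials with probability at least
$9/10$. Then $q\ge3N/10$.
\end{proposition}

\begin{proof}
Draw the signs uniformly and stop the algorithm after $q$ trials. Its output
lies in the interior of $K$ with probability at least $4/5$. Answer a trial
$x$ by going through the indices with $x_\mu\ne0$ in random order, disclosing
their signs up to and including the first mistake. Each new sign is a mistake
with probability $1/2$, so on average at most $2q$ signs are disclosed in all.
The others remain independent and uniform. If any remain, the output is in the
interior with probability at most $1/2$. Hence all $N$ signs are disclosed
with probability at least $3/5$, and $2q\ge3N/5$.
\end{proof}

The size of an individual cell can be measured in the same setting.

\begin{corollary}\label{size}
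With probability at least $3/4$, one can estimate $\ln P$ to within
$\epsilon$ by a number of trials polynomial in $k$, $\ln p$ and $1/\epsilon$.
\end{corollary}

\begin{proof}
We may assume $\epsilon\le1/10$. Take the guide of Lemma \ref{first} and put
$\Sigma=(I+B)^{-1}+bb^T$. Let $P_t$ be the measure of $K$ under
$\cN(0,\Lambda_t^{-1})$, where $\Lambda_t=(1-t)I+t\Sigma^{-1}$. Then $P_0=P$.
By (\ref{margin}), $b\in K$. A vector $\zeta b+(I+B)^{-1/2}z$ with $\zeta\ge1$
thus lies in $K$ with probability at least $3/4$. Taking $\zeta$ standard
normal gives $P_1>1/10$, so $O(\epsilon^{-2})$ trials estimate $\ln P_1$
directly.

The quantity $D(g\|\cN(0,\Lambda_t^{-1}))$ is convex in $t$. It is at most
$\kappa/2$ at $t=0$, and it equals $\frac12\ln(1+b^T(I+B)b)\le\kappa/2$ at
$t=1$. Data processing gives $\frac34\ln(1/P_t)\le\kappa/2+\ln2$, so
$P_t\ge e^{-2\kappa}$. In an eigenbasis of $\Sigma$,
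\[
\frac d{dt}\ln P_t=\frac12\sum_i w_i(t)\,(1-\E y_i^2),\qquad
w_i(t)=\frac d{dt}\ln(\Lambda_t)_{ii},
\]
where $y$ is the whitened Gibbs sample at parameter $t$. Its law is at most
$e^{2\kappa}\Gamma$, so $\E y_i^4\le C\kappa^2$.

Let $\lambda_i$ be the eigenvalues of $\Sigma$. From $\Sigma\preceq I+bb^T$
and $\det\Sigma\ge e^{-\kappa}$ we get
$\sum_i\int_0^1|w_i|\,dt=\sum_i|\ln\lambda_i|\le\kappa+2\ln(1+\kappa)
\le3\kappa$. Drawing $(t,i)$ with density proportional to $|w_i(t)|$, and then
one sample $y$, gives an unbiased estimate of $\ln(P_1/P)$ with second moment
at most $C\kappa^4$. We average $C\kappa^4/\epsilon^2$ such estimates. The
samples are drawn by Theorem \ref{main} with an accuracy much smaller than the
inverse of this number.
\end{proof}

Two limitations should be kept in mind. First, $p+1$ trials always suffice:
one stores every returned pattern and samples the stored cone until a trial
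succeeds. Theorem \ref{main} is therefore of interest when the examples are
far more numerous than the bits they carry. Second, Lemma \ref{first} uses the
measure, mean and covariance of an explicit cone of dimension $O(k)$. These
integrals need no access to the training set, and we have not counted their
cost.

\section{Simulation algorithm and its convergence}

It remains to prove Proposition \ref{engine}. We normalize the patterns to
unit length. One \emph{run} of the algorithm turns a point $x\in K$ into a new
one as follows.
\begin{enumerate}
\item Draw couplings $J\sim\Gamma$ and an angle $\Theta\in[0,\pi/2]$ with
density $\cos\theta$. Put $T=\tan\Theta$, $t=0$ and $y=x$.
\item Let $y$ move with velocity $J$ while $t$ increases. If $t$ reaches $T$
before $y$ reaches a wall of $K$, output $y/\sqrt{1+T^2}$.
\item If $y$ reaches the wall of the pattern $a$, then $J$ misclassifies $a$.
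Draw $\chi$ with density $\chi e^{-\chi^2/2}$ on $(0,\infty)$, make the
Hebbian update
\begin{equation}\label{hebb}
J\ \leftarrow\ J+\Bigl(|a\cdot J|+\frac{\chi}{\sqrt{1+t^2}}\Bigr)a ,
\end{equation}
and return to step 2.
\end{enumerate}
This is a perceptron algorithm for $J$, in which the accumulated vector $y$
decides which misclassified pattern is learnt next.

Step 2 is carried out by trials. Submit the end point of the segment. If a
pattern is returned, cut the segment at its hyperplane and repeat. The
patterns still misclassified are those crossed strictly earlier, so each
unsuccessful trial at least halves their number with probability at least
$1/2$. By a Chernoff bound, $n$ segments cost
\begin{equation}\label{cost}
O\bigl(n\ln(2p)+\ln(1/\delta)\bigr)
\end{equation}
trials, except with probability $\delta$. This is the only place where the
returned pattern has to be random.

For the analysis put $t=\tan\theta$, $X_\theta=y\cos\theta$ and
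$V_\theta=dX_\theta/d\theta$. Between updates $X''=-X$. At a wall,
(\ref{hebb}) replaces the normal velocity $a\cdot V$ by $\chi$ and keeps the
tangential velocity. The run starts from $(x,J)$ and outputs $X_\Theta$. This
is the harmonic billiard of \cite{PP}, with thermal walls in place of elastic
ones.

\begin{lemma}\label{stat}
Started from $\Pi=\nu\otimes\Gamma$, the process $(X_\theta,V_\theta)$ is
almost surely defined for all $\theta\ge0$. It is stationary and has a finite
collision rate.
\end{lemma}

\begin{proof}
Distinct unit patterns are not parallel, because $P>0$. Free motion is a
rotation of $\R^{2N}$ and preserves $\Gamma\otimes\Gamma$. The orbit of
$(x,v)$ can meet the hyperplanes of $a$ and $a'$ at the same time only if
$(a\cdot x)(a'\cdot v)=(a'\cdot x)(a\cdot v)$. It can be tangent to the
hyperplane of $a$ only if $a\cdot x=a\cdot v=0$. Both conditions define null
sets. Every other orbit leaves $K$ within time $\pi$, forwards and backwards.

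Let $m_\pm$ be the finite flux measures with density
$|a\cdot v|e^{-(|x|^2+|v|^2)/2}$ on the sets where $x$ lies in a facet with
inner normal $a$ and $\pm a\cdot v>0$. Describe an interior state by its last
departure from a wall and the time elapsed since. In these coordinates $\Pi$
is proportional to $m_+$ times Lebesgue measure up to the flight time, and the
flight carries $m_+$ to $m_-$. Both statements are the change of variables
formula for a measure-preserving flow. The collision carries $m_-$ back to
$m_+$, because under either measure $|a\cdot v|$ has the law of $\chi$ and is
independent of the position and the tangential velocity.

The departures thus form a Markov chain with finite invariant measure $m_+$.
In the stationary chain the flight times are positive and stationary, so their
sum diverges almost surely. The process is the suspension flow over this
chain. It therefore preserves $\Pi$, and its collision rate is the inverse of
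the mean flight time.
\end{proof}

The smooth arguments of \cite{Lu,MW,MSWW} follow the Wasserstein distance
$W_2$ to equilibrium along the dynamics. To avoid any regularity theory at the
walls we use an inequality known from the study of entropic transport
\cite{EMR}, and include a short proof by the integrated maximum principle for
the heat equation. We write $S$ for differential entropy.

\begin{lemma}\label{transport}
Let $X,Y$ be random vectors in $\R^N$ with a joint density, finite second
moments and finite entropies. For every $\tau>0$,
\[
\tfrac12W_2^2(X,Y)\le\tfrac12\E|X-Y|^2
-\tau\Bigl[S(X,Y)-\tfrac12S(X)-\tfrac12S(Y)-\tfrac N2\ln(2\pi\tau)\Bigr],
\]
where $W_2(X,Y)$ is the distance between the two marginal laws.
\end{lemma}

\begin{proof}
Let $f_X,f_Y$ be the marginal densities and let $\psi$ be bounded and
Lipschitz. The function $\psi_r(x)=\inf_y[\psi(y)+|x-y|^2/2r]$ is bounded and
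Lipschitz, and $\partial_r\psi_r=-\frac12|\nabla\psi_r|^2$ almost everywhere.
Let $\partial_rw_r=\frac12\Delta w_r$ with $w_0=\sqrt{f_Y}\,e^{-\psi}$.
Integration by parts gives
\[
\frac d{dr}\int w_r^2e^{2\psi_r}
=-\int e^{2\psi_r}|\nabla w_r+w_r\nabla\psi_r|^2\le0 .
\]
Hence $\|w_\tau e^{\psi_\tau}\|_2\le1$. By the Cauchy--Schwarz inequality,
\[
G(x,y)=\sqrt{f_X(x)f_Y(y)}\;e^{\psi_\tau(x)-\psi(y)}\,
(2\pi\tau)^{-N/2}e^{-|x-y|^2/2\tau}
\]
has integral at most one. Gibbs' inequality gives $S(X,Y)\le-\E\ln G(X,Y)$.
By Kantorovich duality the supremum of $\E[\psi_\tau(X)-\psi(Y)]$ over $\psi$
is $W_2^2(X,Y)/2\tau$, and the claim follows.
\end{proof}

\begin{lemma}\label{contract}
Suppose that the input of a run has a law $\omega$ with bounded density
relative to $\nu$. Then the law $\omega'$ of the output satisfies
$D(\omega'\|\nu)\le\frac23D(\omega\|\nu)$.
\end{lemma}

\begin{proof}
In this proof the constants in $O$ and $o$ may depend on $K$ and $\omega$.
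The law of the path is at most a constant times the stationary law. Hence the
density $f_\theta$ of $(X_\theta,V_\theta)$ is bounded by a fixed multiple of
a Gaussian, and an interval of length $h$ contains a collision with
probability $O(h)$. Thus $f_{\theta\pm h}$ differs from a rotation of
$f_\theta$ by $O(h)$ in $L^1$, and $f_\theta$ is continuous in $L^1$. Under a
fixed Gaussian bound, convergence in $L^1$ implies convergence of entropies
and second moments, by dominated convergence.

Let $\omega_\theta$ be the law of $X_\theta$. The functions
\[
D(\theta)=D(\omega_\theta\|\nu),\qquad
W(\theta)=\tfrac12W_2^2(\omega_\theta,\nu)
\]
are therefore continuous. We claim that for $\theta>0$
\begin{equation}\label{secondder}
\limsup_{h\downarrow0}\frac{W(\theta+h)+W(\theta-h)-2W(\theta)}{h^2}
\le F(\theta):=2D(0)-3D(\theta)-W(\theta).
\end{equation}

Fix $\theta$ and write $(X,V)=(X_\theta,V_\theta)$. Let $Y\sim\nu$ be
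optimally coupled to $X$ and, given $X$, independent of the path. Put
$\phi(r)=\frac12|X_r-Y|^2$. Between collisions
$\phi''=|V_r|^2-X_r\cdot(X_r-Y)$. At a collision $V_r$ jumps by a positive
multiple of $a$, while $a\cdot(X_r-Y)=-a\cdot Y\le0$. So $\phi'$ can only jump
downwards. Since $(X_r,V_r)$ is continuous in probability and has bounded
fourth moments,
\begin{equation}\label{naive}
\E[\phi(\theta+h)+\phi(\theta-h)]-2W(\theta)
\le h^2\,\E\bigl[|V|^2-X\cdot(X-Y)\bigr]+o(h^2).
\end{equation}

Next we improve the couplings $(X_{\theta\pm h},Y)$. Let $\mathcal E_\pm$ be
the event that no collision occurs between $\theta$ and $\theta\pm h$. On it,
$X_{\theta\pm h}=X\cos h\pm V\sin h$. After conditioning on $\mathcal E_\pm$,
the vectors $Y$ and $V$ are still independent given $X$. The conditioned law
thus satisfies
\[
S(X_{\theta\pm h}\,|\,Y)\ \ge\ S(X_{\theta\pm h}\,|\,X,Y)
=S(V|X)+N\ln\sin h .
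\]
Apply Lemma \ref{transport} to the conditioned law with $\tau=\sin^2h$, and
keep the original coupling on the complement of $\mathcal E_\pm$. As $h\to0$,
the conditioned laws of $(X,V)$, $X_{\theta\pm h}$ and $Y$ converge in $L^1$,
under a Gaussian bound, to the laws of $(X,V)$, $X$ and $Y$. We obtain
\begin{equation}\label{gain}
W(\theta\pm h)\le\E\phi(\theta\pm h)
-h^2\Bigl[S(V|X)-\tfrac N2\ln2\pi+\tfrac12S(Y)-\tfrac12S(X)\Bigr]+o(h^2).
\end{equation}

By (\ref{naive}) and (\ref{gain}), the left side of (\ref{secondder}) is at
most the sum of two terms. The first is
\[
\E|V|^2-2S(V|X)+N\ln2\pi=2\bigl[D(f_\theta\|\Pi)-D(\theta)\bigr]
\le2\bigl[D(0)-D(\theta)\bigr],
\]
by the chain rule, Lemma \ref{stat} and data processing. The second is
\[
S(X)-S(Y)-\E\,X\cdot(X-Y)
=-D(\omega_\theta\|\Gamma)+D(\nu\|\Gamma)-W(\theta)=-D(\theta)-W(\theta),
\]
where we used $2X\cdot(X-Y)=|X|^2-|Y|^2+|X-Y|^2$. This proves
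(\ref{secondder}).

By Schwarz's criterion, the continuous function
$W(\theta)-\int_0^\theta(\theta-r)F(r)\,dr$ is concave. At $\theta=0$ the
velocity is centred and independent of $(X,Y)$, so the bound on $\phi$ gives
$W(h)\le W(0)+O(h^2)$. The concave function is therefore non-increasing, and
$W'(\theta)\le\int_0^\theta F$ almost everywhere. Integration by parts gives
\[
\int_0^{\pi/2}W\cos\theta\,d\theta
=W(\pi/2)-\int_0^{\pi/2}W'\sin\theta\,d\theta
\ \ge\ -\int_0^{\pi/2}F\cos\theta\,d\theta .
\]
This says that $3\int_0^{\pi/2}D(\theta)\cos\theta\,d\theta\le2D(0)$. Since
$\omega'=\int_0^{\pi/2}\omega_\theta\cos\theta\,d\theta$, convexity of
relative entropy completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{engine}]
The initial relative entropy with respect to $\nu$ is at most $H$. By Lemma
\ref{stat}, the law of $(X_\theta,V_\theta)$ is at most
$e^H\Gamma\otimes\Gamma$ at every time of every run. Lemma \ref{contract} and
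Pinsker's inequality show that $O(\ln(H/\delta))$ runs bring the law within
$\delta$ of $\nu$.

The updates are counted as in Novikoff's argument \cite{novikoff}. Let $u$ be
a unit vector with $a_\mu\cdot u\ge\rho$ for all $\mu$. If a run makes $n$
updates, then
\[
\rho\sum_{i\le n}\chi_i\ \le\
Z:=u\cdot V_\Theta-u\cdot V_0+\int_0^\Theta u\cdot X_\theta\,d\theta .
\]
Given $\Theta$, the variable $Z$ is a combination, of total weight
$2+\Theta\le4$, of variables whose laws are at most $e^H\cN(0,1)$. Jensen's
inequality gives $\E e^{\lambda Z}\le e^{H+8\lambda^2}$. The $\chi_i$ are
independent and positive, with mean $\sqrt{\pi/2}>1$. For every integer $j$ it
follows that
\[
\Pr(n\ge j)\le\Pr\Bigl(\sum_{i\le j}\chi_i<j\Bigr)+\Pr(Z\ge\rho j)
\le e^{-j/C}+e^{H-\rho^2j^2/32}.
\]
Except with probability $\delta$, all runs together thus make
$\tO(\sqrt H/\rho)$ updates. By (\ref{cost}) the same bound holds for the
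trials. We abort if it is exceeded and rescale $\delta$.
\end{proof}

\section{Summary}

For a student who is shown uniformly random misclassified examples, the number
of trials needed for Gibbs learning is controlled by the size of the cell. A
cell of relative volume $e^{-k}$ can be sampled with $k^{7/4}$ trials, up to
logarithms of $k$, of the number of examples and of the inverse accuracy. This
holds in every dimension and for every positive margin. The volume itself can
be estimated with a number of trials polynomial in $k$, $\ln p$ and the
inverse accuracy.

The worst-case exponent of $k$ lies between $1$ and $7/4$, and we have not
determined it. We also leave open how far the dependence on $\ln p$ can be
reduced, and whether the exponent $7/4$ survives when an adversary chooses the
misclassified example.

\end{document}
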